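# Depth Lowers the Barrier Between Modes: Relaxation Time and Global Convergence of Randomized GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical Bayes-like generative adversarial network (EBGAN) counters mode collapse by sampling the generator from a posterior whose inverse temperature is the sample size $N$. General theory allows such a sampler to stay trapped for a time exponential in $N$. In this paper, we determine its relaxation time for a fully connected ReLU generator with $L$ layers, $p$ parameters, Gaussian latent input, output clipped to $[-1,1]^d$, and prior $\mathcal N(0,\sigma^2I)$, $\sigma\ge1$. For $L\ge3$ and any widths, the worst case over discriminators with a 1-Lipschitz score is
$$\exp\Big\{\frac{L+2}{2}\Big(\frac{Nd}{\sqrt{2\pi}\,\sigma^L}\Big)^{2/(L+2)}\Big\},$$
up to a factor $(N\sigma p)^{O(p)}$. For $L=2$ and at least two hidden units, the exponent is correct within a factor $\sqrt2$. In particular, for a fixed network the relaxation time is polynomial in $N$ when $\sigma=N^{1/L}$. We deduce that, with such a growing prior variance, single-loop stochastic gradient training converges globally in a number of steps polynomial in $N$, for every data distribution on the cube. The discriminator may be any smooth network initialized at $D\equiv1/2$. The mixture of the generator iterates then has error $O(\sqrt{\log N/N})$ in the discriminator's tangent kernel distance. The degree of the polynomial grows with the size of the generator, but for $L\ge3$ and a larger $\sigma$ it depends only on the depth and the first and last layers.

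## 1 Introduction

A generative adversarial network (GAN) (Goodfellow et al., 2014) trains a generator against a discriminator. Its best known failure is mode collapse, in which the generator settles on part of the data. Kim, Song and Liang (2023) attribute this failure partly to local traps. Their remedy, the EBGAN, treats the generator as a randomized decision rule. The generator is sampled from a Gibbs posterior by stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011) or a variant, the discriminator takes stochastic gradient steps, and the output is the mixture of the sampled generators.

This remedy works only if the sampler actually escapes. The analysis of Kim, Song and Liang assumes a global stability inequality for the discriminator and bounded solutions of a Poisson equation, with unspecified constants. The inverse temperature is $N$, so the Arrhenius law suggests that escape takes time $e^{cN}$. For a generator that outputs one movable point, this is what happens.

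We show that a neural generator behaves differently, because its samples need not cross the valley between two modes together. It can first collapse to a point at no cost, and then move its mass to another mode a little at a time, through a steep ramp in latent space. A ramp of slope $v$ leaves mass of order $1/v$ in the valley, which costs energy of order $N/v$. With $L$ layers, its weights cost energy of order $v^{2/L}/\sigma^2$. The balance of these two costs replaces the Arrhenius law.

**Our contribution.** We consider fully connected ReLU generators with Gaussian latent input, clipped output and a Gaussian prior, and obtain three results.

(i) We find the worst-case relaxation time of the generator posterior, up to a factor polynomial in $N\sigma$ for a fixed network. The exponent is exact for $L\ge3$, and exact within $\sqrt2$ for $L=2$ (Theorem 2.1).

(ii) For a fixed ReLU discriminator and a fixed prior, we prove a dichotomy. The relaxation time is polynomial in $N$ if the discriminator's global maximizers form a connected set, and is $\exp\{\Theta(N^{2/(L+2)})\}$ otherwise. Other local maxima are irrelevant (Theorem 2.2).

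(iii) When the prior variance grows as a suitable power of $N$, we prove that the discrete, single-loop EBGAN algorithm converges globally in polynomially many steps (Theorem 3.1 and Corollary 3.2). The discriminator is assumed smooth and initialized at $1/2$. No stability, mixing, realizability or overparameterization condition is needed.

To our knowledge, (iii) is the first polynomial-time global guarantee for GAN training that covers a standard generator of fixed size and every data distribution on the cube.

**Related Works.** Earlier guarantees fall into three groups.

The first group studies mixed equilibria of nonconvex games. Hsieh et al. (2019) assume access to samplers, and Grnarova et al. (2018) assume an optimization oracle for the generator. Global results for mean-field Langevin dynamics (Domingo-Enrich et al., 2020; Lu, 2023; J. Kim et al., 2024) are conditional on convergence, or have constants exponential in the inverse temperature. So does the general SGLD bound of Raginsky et al. (2017). Recent work establishes local convergence (Wang and Chizat, 2026), and shows that global convergence can fail (Mourrat and Pillaud-Vivien, 2026).

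The second group uses the structure of networks. Lei et al. (2020) and Allen-Zhu and Li (2023) obtain polynomial training times for special families of targets. Bottou et al. (2018), Sun et al. (2020) and No et al. (2021) describe benign landscapes for sufficiently expressive generators. For supervised learning, Tiwary et al. (2026) and Tsipory et al. (2026) control Langevin dynamics when the width is large relative to the sample size. Here the width is arbitrary.

The third group uses Gaussian isoperimetry to show that a Lipschitz generator must place mass between modes (Tanielian et al., 2020; Salmona et al., 2022). Our lower bound turns this static obstruction into a bound on time.

Several tools are borrowed. The passage from paths to spectral gaps follows Holley, Kusuoka and Stroock (1989), and our tail estimate is a Lyapunov argument in the manner of Bakry et al. (2008). Arora et al. (2017) used steep ReLU gates to encode mixtures. The power $2/L$ is the familiar effect of weight decay across $L$ layers (Gunasekar et al., 2018). Our collapsing path is a Gaussian stochastic localization (Eldan, 2013). The discretization argument adapts Bencheikh and Jourdain (2022), and the averaging argument is that of herding (Welling, 2009).

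Section 2 determines the relaxation time. Section 3 applies it to training. Section 4 concludes. All proofs are in the supplement.

## 2 Relaxation Time of the Generator Posterior

### 2.1 The Posterior and Its Energy

Let $\mathcal X=[-1,1]^d$, let $\Pi$ be coordinatewise clipping to $\mathcal X$, and let $z\sim\mathcal N(0,I_k)$. The generator has parameter $\theta=(W_\ell,c_\ell)_{\ell=1}^L\in\mathbb R^p$ and is defined by
$$u_0=z,\qquad u_\ell=(W_\ell u_{\ell-1}+c_\ell)_+\in\mathbb R^{m_\ell}\ \ (\ell<L),\qquad G_\theta(z)=\Pi(W_Lu_{L-1}+c_L).$$
Its output distribution is $p_\theta$. **Throughout, $L\ge2$, and $m_1\ge2$ if $L=2$. The prior is $q=\mathcal N(0,\sigma^2I_p)$ with $\sigma\ge1$, and $N\ge2$.** The letter $C$ denotes constants that depend only on $L$. Put
$$\kappa=\begin{cases}2,&L=2,\\1,&L\ge3,\end{cases}\qquad r=m_1(k+1)+d(m_{L-1}+1).$$
Thus $r$ counts the parameters in the first and last layers.

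A discriminator $D$ enters the EBGAN posterior through its *score* $f=\phi_3\circ D$, where $\phi_3(D)=-\log(1-D)$ or $\log D$. Writing $\bar f=\max_{\mathcal X}f-f$, the posterior is
$$\pi_f\propto e^{-\mathcal E},\qquad \mathcal E(\theta)=Nh(\theta)+\frac{|\theta|^2}{2\sigma^2},\qquad h(\theta)=\mathbb E\,\bar f(G_\theta(z)).\tag{1}$$
Its *relaxation time* $\tau(f)$ is the least $\tau$ such that
$$\mathrm{Var}_{\pi_f}(\varphi)\le\tau\int|\nabla\varphi|^2d\pi_f$$
for all bounded, locally Lipschitz $\varphi$. The Langevin diffusion for $\pi_f$ contracts in $L^2(\pi_f)$ at rate $e^{-t/\tau(f)}$ (Bakry et al., 2014).

Let $\tau_N$ be the supremum of $\tau(f)$ over 1-Lipschitz $f$. For $\Lambda$-Lipschitz scores, the supremum is $\tau_{\Lambda N}$. A constant score shows that $\tau_N\ge\sigma^2\ge1$.

### 2.2 A Depth-Dependent Arrhenius Law

For $x\in\mathcal X$, let $\theta_x$ have $c_L=x$ and all other entries zero. This is the fully collapsed generator at $x$.

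**Lemma 2.1 (Collapse).** *For every Lipschitz $f$, each $\theta$ can be joined to some $\theta_x$ by a continuous path on which $\mathcal E\le\mathcal E(\theta)+1+d/2$. If $W_1=0$, then $x$ can be taken to be the constant value of $G_\theta$.*

The reason is that both terms of (1), including the prior term, are averages over the latent variable. The next lemma moves a collapsed generator by rotating the weights of the first layer. For $\vartheta\in[-\pi/2,\pi/2]$, put $\zeta=z_1\cos\vartheta+\sin\vartheta$.

**Lemma 2.2 (Gate).** *Let $x\ne x'$ lie in $\mathcal X$, $\Delta=|x'-x|$, $e=(x'-x)/\Delta$ and $v\ge8\sqrt d$. There is a continuous path $\theta(\vartheta)$, with $W_1=0$ at both ends, such that*
$$G_{\theta(\vartheta)}(z)=x+\min(v\zeta_+,\Delta)\,e,\qquad|\theta(\vartheta)|^2\le\kappa Lv^{2/L}+6d.$$
*For $|\vartheta|<\pi/2$, the density of $\zeta$ at $y\in[0,1/4]$ is at most $(1+2y)/\sqrt{2\pi}$.*

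Our main theorem shows that, in the worst case and for $L\ge3$, no route is better than collapse followed by a gate.

**Theorem 2.1.** *Let*
$$B=\frac{L+2}{2}\Big(\frac{Nd}{\sqrt{2\pi}\,\sigma^L}\Big)^{2/(L+2)}.$$
*Then*
$$B-Cp\log(N\sigma p)\ \le\ \log\tau_N\ \le\ \sqrt\kappa\,B+Cp\log(N\sigma p).$$
*In particular, $\tau_N\le(N\sigma p)^{Cp}$ whenever $\sigma^L\ge N$.*

The barrier $B$ does not involve the widths or the latent dimension. Kim, Song and Liang (2023) advise letting $\sigma$ grow with $N$. Theorem 2.1 says how fast it must grow: for a fixed network and $\sigma=N^\gamma$, the time $\tau_N$ is polynomial in $N$ if and only if $\gamma\ge1/L$.

### 2.3 A Fixed Discriminator

**Theorem 2.2.** *Fix the network, $\sigma$ and a Lipschitz score $f$, and let $N\to\infty$.*

*(i) If the set of global maximizers of $f$ is disconnected, then $\log\tau(f)=\Theta(N^{2/(L+2)})$.*

*(ii) If, for some $s_0>0$, the set $\{\bar f\le s\}$ is path connected for every $s\in[0,s_0]$, then $\tau(f)\le N^{O(1)}$.*

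**Remark 1.** The two cases are exhaustive when $f$ is a strictly increasing function of a piecewise affine function, as it is for a ReLU discriminator. Indeed, triangulate $\mathcal X$ so that the latter function is affine on each simplex. For small $s$, each point of $\{\bar f\le s\}$ is joined to a maximizing vertex by a segment within that set. So (ii) holds if the maximizers form a connected set.

By contrast, for the one-point generator $G_\theta\equiv\Pi(\theta)$, any interior strict local maximum of $f$ that is not global produces the classical barrier of order $N$.

### 2.4 Large Networks

The degree of the polynomial in Theorem 2.1 is of order $p$. With a more diffuse prior, the interior layers drop out of the degree.

**Theorem 2.3.** *If $L\ge3$ and $\sigma\ge Np^{L/2}$, then $\tau_N\le(N\sigma p)^{Cr}$.*

## 3 Global Convergence of Training

### 3.1 The Algorithm

Write the discriminator as $D_w=1/(1+e^{-g_w})$. The dimension of $w$ is arbitrary.

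**Assumption 1.** The logit $g_w(x)$ is twice continuously differentiable in $(w,x)$, and $g_0\equiv0$. There is $\Lambda\ge1$ such that, for $|w|\le1$ and $x\in\mathcal X$,
$$|\nabla_wg|\le1,\qquad\|\nabla_w^2g\|\le1,\qquad\|\nabla_x\nabla_wg\|\le\Lambda.$$

After a translation and rescaling of $w$, this holds for any network with smooth activations whose output layer is initialized at zero. All layers may be trained. The tangent features $\Psi=\nabla_wg_w|_{w=0}$ define the maximum mean discrepancy
$$\mathrm{MMD}(P,Q)=|\mathbb E_P\Psi-\mathbb E_Q\Psi|.$$

We analyze the algorithm of Kim, Song and Liang with one generator, batch size one, no momentum and constant step sizes. Either choice of $\phi_3$ is allowed. Gradients are computed by backpropagation, with derivative zero at kinks.

**Algorithm 1.** Given data $x_1,\dots,x_N$ and a starting point $\theta_0$, set $w_0=0$. For $t=0,\dots,T-1$, independently draw $z_t,z_t'\sim\mathcal N(0,I_k)$, $y_t\sim\mathcal N(0,I_p)$ and a uniform index $i_t$.

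(i) *Sampling step:*
$$\theta_{t+1}=\theta_t+\epsilon\hat b_t+\sqrt{2\epsilon}\,y_t,\qquad \hat b_t=N\nabla_\theta\,\phi_3\big(D_{w_t}(G_{\theta_t}(z_t))\big)-\theta_t/\sigma^2.$$

(ii) *Discriminator step:* with $\tilde x_t=G_{\theta_{t+1}}(z_t')$,
$$w_{t+1}=w_t+\eta H_t,\qquad H_t=\nabla_w\big\{\log D_{w_t}(x_{i_t})+\log(1-D_{w_t}(\tilde x_t))\big\}.$$

Output the mixture $\bar p_T=T^{-1}\sum_{t=1}^Tp_{\theta_t}$.

### 3.2 Convergence Analysis

**Theorem 3.1.** *Suppose Assumption 1 holds, and the data are i.i.d. from any distribution $p_{data}$ on $\mathcal X$. There is $A_0$, depending only on $L$, with the following property. Let $A\ge\max\{A_0,\ \tau_{\Lambda N}\Lambda N\sigma p\}$ be an integer, and set*
$$\epsilon=A^{-50L},\qquad T=A^{75L},\qquad\eta=1/(2T).$$
*Then, from any $\theta_0$ with $|\theta_0|\le A$,*
$$\mathbb E\,\mathrm{MMD}^2(\bar p_T,p_{data})+\max_{t\le T}\mathbb E|w_t|^2\le\frac{Cr\log(\Lambda N\sigma p)}{N}.$$

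The starting point may be fully collapsed.

**Corollary 3.2.** *In Theorem 3.1, one can take:*

*(i) $T\le(\Lambda Np)^{Cp}$, if $\sigma=(\Lambda N)^{1/L}$;*

*(ii) $T\le(\Lambda Np)^{Cr}$, if $L\ge3$ and $\sigma=\Lambda Np^{L/2}$.*

*Moreover, fix a generator architecture with $d\ge3$. There is a discriminator, linear in $O(N)$ trigonometric features, for which the choice (i) gives $T=N^{O(1)}$ and*
$$\sup_{p_{data}}\ \mathbb E\,\mathcal W_1(\bar p_T,p_{data})=O\big((\log^2N/N)^{1/d}\big).$$
*Here $\mathcal W_1$ is the 1-Wasserstein distance, and the implied constants depend only on the architecture.*

The minimax rate over all distributions on $\mathcal X$ is $N^{-1/d}$ (Singh and Póczos, 2018). The empirical distribution attains it too, so the content of the corollary is computational: adversarial gradient training of a fixed network reaches this rate, up to logarithms, in polynomial time.

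**Remark 2.** Let $\mathcal J(w,P)=\mathbb E_{p_{data}}\log D_w+\mathbb E_P\log(1-D_w)$, and suppose $g_w=w\cdot\Psi$. Concavity in the logit gives
$$\max_{|w|\le1}\mathcal J(w,\bar p_T)-\inf_\theta\mathcal J(w_T,p_\theta)\le\tfrac12\mathrm{MMD}(\bar p_T,p_{data})+2|w_T|.$$
So Theorem 3.1 also bounds the expected duality gap in the mixed strategy game, with discriminators restricted to $|w|\le1$.

**Remark 3.** The guarantee concerns the mixture, and its individual members may be collapsed. The discriminator stays near its initialization, which is why its tangent kernel measures the error. The exponents are not optimized and are far too large to guide practical tuning.

## 4 Conclusion

For the ReLU generators studied here, the worst-case barrier between modes is of order $(N/\sigma^L)^{2/(L+2)}$, and a growing prior variance removes it. This gives a polynomial-time convergence theorem for the randomized GAN without a stability assumption. The mechanism is mode collapse itself: the generator's objective is linear in its output distribution, so the generator can always collapse for free and then move its mass elsewhere.

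We have not determined the exact constant for $L=2$, or the best degree of the polynomial factor. It is also open whether similar bounds hold for objectives that are nonlinear in $p_\theta$, such as the one arising from the Kullback–Leibler prior of Kim, Song and Liang.

# Supplementary Material

## S1 Theoretical Proofs

We write $\mathsf P$ for any quantity bounded by $(N\sigma p)^C$, and $\Phi$ for the standard normal distribution function. Until Section S1.6, $f$ is 1-Lipschitz, $x^*$ is a maximizer of $f$, and $\pi=\pi_f$. Thus $0\le h\le2\sqrt d$.

We use the Gaussian isoperimetric inequality (Borell, 1975) in the following form. If $Y$ is a $v$-Lipschitz function of a standard Gaussian vector and $\mathbb P(Y\le y)\ge\Phi(t)$, then $\mathbb P(Y\le y+s)\ge\Phi(t+s/v)$ for $s\ge0$.

### S1.1 From Paths to Poincaré Inequalities

The arithmetic–geometric mean inequality and the chain rule give
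$$\mathrm{Lip}(G_\theta)\le v(\theta):=(|\theta|^2/L)^{L/2},\qquad\|\nabla_\theta G_\theta(z)\|\le C(1+|\theta|)^{L-1}(1+|z|).\tag{S1}$$
Define the vector field $V(\theta)=(W_\ell,\ell c_\ell)_{\ell\le L}$. Its flow for time $s$ multiplies the unclipped output by $e^{Ls}$. A clipped coordinate varies only while it lies in $[-1,1]$. Hence
$$|\nabla_\theta G_\theta(z)\,V(\theta)|\le L\sqrt d,\qquad|V\cdot\nabla h|\le L\sqrt d\ \text{ a.e.}\tag{S2}$$
The first bound holds everywhere for the backpropagated gradient, since the scaling identity persists when the activation pattern is frozen.

**Lemma S1.** *Let $R^2=4L\sigma^2(N\sqrt d+p)$. For bounded, locally Lipschitz $\varphi$,*
$$\int\varphi^2d\pi\le2\int_{|\theta|\le R}\varphi^2d\pi+2L\sigma^2\int|\nabla\varphi|^2d\pi.$$

*Proof.* Assume the last integral is finite, and put $K_0=L(N\sqrt d+p)$. By (S2), $V\cdot\nabla\mathcal E-\mathrm{div}\,V\ge|\theta|^2/\sigma^2-K_0$. Also $|V|\le L|\theta|$. The Gaussian tails justify integrating $\mathrm{div}(\varphi^2Ve^{-\mathcal E})$ to zero, which gives
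$$\int\varphi^2\Big(\frac{|\theta|^2}{\sigma^2}-K_0\Big)d\pi\le2L\int|\varphi||\theta||\nabla\varphi|\,d\pi\le\int\Big(\frac{\varphi^2|\theta|^2}{2\sigma^2}+2L^2\sigma^2|\nabla\varphi|^2\Big)d\pi.$$
Since $R^2/(2\sigma^2)=2K_0$, it follows that
$$2K_0\int_{|\theta|>R}\varphi^2d\pi\le K_0\int\varphi^2d\pi+2L^2\sigma^2\int|\nabla\varphi|^2d\pi.$$
Rearrange and use $K_0\ge L$. ∎

For a cube $Q$, let $\varphi_Q$ be the Lebesgue average of $\varphi$ over $Q$.

**Lemma S2.** *Divide a Euclidean space into a grid of closed cubes of side at most 1. Suppose a continuous path from $Q$ to $Q'$ meets at most $K$ cubes, that $H\le H_0$ on the path, and that $H$ oscillates by at most 1 on each cube it meets. Then*
$$\int_Q(\varphi-\varphi_{Q'})^2\le2Ke^{H_0+1}\int|\nabla\varphi|^2e^{-H}.$$

*Proof.* The cubes containing a given point are connected through common faces. So the cubes meeting the path include a chain $Q=Q_0,\dots,Q_n=Q'$ of distinct, face-adjacent cubes, with $n<K$. The Poincaré inequality on boxes gives
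$$\int_Q(\varphi-\varphi_Q)^2\le\int_Q|\nabla\varphi|^2,\qquad|Q|(\varphi_{Q_i}-\varphi_{Q_{i+1}})^2\le\int_{Q_i\cup Q_{i+1}}|\nabla\varphi|^2.$$
By Cauchy–Schwarz, $\int_Q(\varphi-\varphi_{Q'})^2\le(1+2n)\int_{\cup Q_i}|\nabla\varphi|^2$. On this union, $H\le H_0+1$. ∎

**Lemma S3.** *Let $0\le b\le\mathsf P$. If every $\theta$ can be joined to $\theta_{x^*}$ by a path on which $\mathcal E\le\mathcal E(\theta)+b$, then $\tau(f)\le e^b(N\sigma p)^{Cp}$.*

*Proof.* Paths from $|\theta|\le R$ have energy at most $\mathsf P$, so they stay in a ball of radius $\mathsf P$. By (S1), $\mathcal E$ is $\mathsf P$-Lipschitz near that ball. We can therefore choose a grid in which $K\le(N\sigma p)^{Cp}$ cubes meet the ball, and $\mathcal E$ oscillates by at most 1 on each of them.

Fix a cube $Q^*$ containing $\theta_{x^*}$. If $Q$ contains a point $\theta$ with $|\theta|\le R$, then Lemma S2 with $H_0=\mathcal E(\theta)+b$ gives
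$$\int_Q(\varphi-\varphi_{Q^*})^2e^{-\mathcal E}\le2Ke^{b+2}\int|\nabla\varphi|^2e^{-\mathcal E}.$$
Sum over $Q$ and apply Lemma S1 to $\varphi-\varphi_{Q^*}$. ∎

### S1.2 Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Let $(Z_t)_{t\le1}$ be standard Brownian motion in $\mathbb R^k$, with filtration $(\mathcal F_t)$. Obtain $\theta(t)$ from $\theta$ by replacing $(W_1,c_1)$ with
$$(\sqrt{1-t}\,W_1,\ c_1+W_1Z_t).$$
Then
$$h(\theta(t))=\mathbb E[\bar f(G_\theta(Z_1))\mid\mathcal F_t],\qquad(1-t)|W_1|^2+|c_1+W_1Z_t|^2=\mathbb E[|c_1+W_1Z_1|^2\mid\mathcal F_t].$$
So $\mathcal E(\theta(t))$ is a nonnegative continuous martingale. By the maximal inequality, it reaches $\mathcal E(\theta)+1$ with probability at most $\mathcal E(\theta)/(\mathcal E(\theta)+1)<1$. Choose a sample path on which it does not. This path ends at a point with $W_1=0$.

Now suppose $W_1=0$. The unclipped output is a constant $y$. Let $x=\Pi y$, and move the last layer along $(sW_L,\ sc_L+(1-s)x)$ as $s$ decreases from 1 to 0. The unclipped output is $sy+(1-s)x$, which still clips to $x$. The squared norm of the parameter increases by at most $|x|^2\le d$. Then shrink $c_1$ to zero, and finally shrink layers $2,\dots,L-1$ to zero. These last two moves leave $h$ unchanged and decrease the norm. ∎

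Note that only the final move changes the interior layers.

*Proof of Lemma 2.2.* Let $\alpha=v^{1/L}\ge1$, and set all unused parameters to zero. For $L\ge3$, use one unit in each hidden layer:
$$u_1=(\alpha\zeta)_+,\qquad u_2=(\Delta\alpha^{2-L}-\alpha u_1)_+,\qquad u_\ell=(\alpha u_{\ell-1})_+\ \ (2<\ell<L).$$
Take the output $x'-\alpha u_{L-1}e=x'-(\Delta-v\zeta_+)_+e$. The squared norm is at most $L\alpha^2+\Delta^2+d\le L\alpha^2+5d$.

For $L=2$, use the output $x+\alpha\{(\alpha\zeta)_+-(\alpha\zeta-\Delta/\alpha)_+\}e$. The squared norm is at most $4v+2\Delta+\Delta^2/v+d\le4v+6d$. In both cases the output lies on the segment $[x,x']$, so clipping has no effect.

For the density, put $u=1/\cos^2\vartheta$. For $y\in[0,1/4]$ we have $u(y-\sin\vartheta)^2\ge(1-2y)u-1$. Using $se^{1-s}\le1$, the density is at most
$$\big\{u\,e^{1-(1-2y)u}/(2\pi)\big\}^{1/2}\le\{2\pi(1-2y)\}^{-1/2}\le(1+2y)/\sqrt{2\pi}.\qquad∎$$

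### S1.3 Proof of Theorem 2.1

Put $a=Nd/\sqrt{2\pi}$ and $v_\kappa=(a\sigma^2/\kappa)^{L/(L+2)}$. Elementary calculus gives
$$\min_{v>0}\Big\{\frac av+\frac{\kappa Lv^{2/L}}{2\sigma^2}\Big\}=\kappa^{L/(L+2)}B.\tag{S3}$$
The minimum is attained at $v_\kappa$, where $a/v_\kappa=\kappa v_\kappa^{2/L}/\sigma^2$. The same identity holds with $\kappa$ replaced by 1, for every $L$.

*Upper bound.* Join $\theta$ to $\theta_x$ by Lemma 2.1, so that $N\bar f(x)\le\mathcal E(\theta)+1+d/2$. If $x\ne x^*$, take the gate from $x$ to $x^*$ with $v=\max(v_\kappa,8\sqrt d)$. By Lemma 2.1, its ends can be joined to $\theta_x$ and $\theta_{x^*}$ at an extra cost of at most $1+d/2$.

Since $\bar f$ is 1-Lipschitz and $\bar f(x^*)=0$,
$$\bar f(x+se)\le\bar f(x)+\min(s,\Delta-s),\qquad0\le s\le\Delta.$$
The last term has integral $\Delta^2/4\le d$. The density bound in Lemma 2.2 therefore gives, along the gate,
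$$Nh\le N\bar f(x)+\frac av\Big(1+\frac{4\sqrt d}v\Big).$$
We have $a/v\le a/v_\kappa\le2v$, so the correction term is at most $8\sqrt d$. Also $v^{2/L}\le v_\kappa^{2/L}+8\sqrt d$. By (S3), the whole path satisfies $\mathcal E\le\mathcal E(\theta)+\sqrt\kappa B+Cd$. Apply Lemma S3.

*Lower bound.* Let $e=d^{-1/2}(1,\dots,1)$, $f(x)=|e\cdot x|$ and $Y=e\cdot G_\theta(z)$. With $\chi(s)=\max(-1,\min(1,Ns))$, define
$$\mu(\theta)=\mathbb E\chi(Y),\qquad\varphi=\chi\circ\mu,\qquad S=\{|\mu|\le1/N\}.$$
Negating the last layer preserves $\pi$ and negates $\varphi$. Off $S$, we have $|\varphi|=1$ and $\nabla\varphi=0$. Hence $\mathrm{Var}_\pi\varphi\ge1-\pi(S)$.

Let $\theta\in S$. Both $\mathbb P(Y\le1/N)$ and $\mathbb P(Y\ge-1/N)$ are at least $(1-1/N)/2\ge\Phi(-2/N)$. Take $v=\max\{v(\theta),a/B\}$. Isoperimetry gives
$$\mathbb P(|Y|\le s+1/N)\ge2\Phi(s/v)-1-2/N.$$
Now $h(\theta)=\int_0^{\sqrt d}\mathbb P(|Y|\le s)\,ds$, and $2\Phi(u)-1\ge2(u-u^3/6)/\sqrt{2\pi}$ for $u\ge0$. Thus
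$$Nh(\theta)\ge\frac av\Big(1-\frac d{12v^2}\Big)-3\sqrt d.$$
We have $a/v+|\theta|^2/(2\sigma^2)\ge B$. This follows from (S3) with $\kappa$ replaced by 1 if $v=v(\theta)$, and is immediate if $v=a/B$. Moreover $v_1=(a\sigma^2)^{L/(L+2)}\ge1/2$, so
$$a/v^3\le B^3/a^2=(1+L/2)^3v_1^{2/L-2}/\sigma^2\le C.$$
Therefore $\mathcal E\ge B-Cd$ on $S$.

Take a convex combination of this bound and $\mathcal E\ge|\theta|^2/(2\sigma^2)$, with weight $1/(B+2)$ on the latter. On $S$, this yields
$$\mathcal E\ge B-Cd+\frac{|\theta|^2}{2\sigma^2(B+2)}.$$
By (S1), $|\nabla\varphi|\le\mathsf P(1+|\theta|)^{L-1}$. Integrating over a ball of radius $1/\mathsf P$ around $\theta_{x^*}$ shows that $\int e^{-\mathcal E}\ge(N\sigma p)^{-Cp}$. Consequently,
$$\pi(S)+\int|\nabla\varphi|^2d\pi\le e^{-B}(N\sigma p)^{Cp}.$$
If the right side is at most $1/2$, then $\varphi$ proves the lower bound. Otherwise $B\le Cp\log(N\sigma p)$, and the bound follows from $\tau_N\ge1$. ∎

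### S1.4 Proof of Theorem 2.2

Rescaling $N$, we may assume that $f$ is 1-Lipschitz. In this proof, constants may depend on $f$, $\sigma$ and the network.

(i) The upper bound follows from Theorem 2.1. For the lower bound, split the maximizers into disjoint nonempty compact sets $\mathcal M_\pm$. Choose a Lipschitz $\chi:\mathcal X\to[-1,1]$ equal to $\pm1$ near $\mathcal M_\pm$. Then $\bar f\ge c>0$ wherever $|\chi|<1$. Put $Y=\chi(G_\theta(z))$, $\mu=\mathbb EY$ and $\varphi=\max(-1,\min(1,2\mu))$.

Suppose $|\mu(\theta)|\le1/2$. Then $\mathbb P(Y=1)\le3/4$ and $\mathbb P(Y=-1)\le3/4$. Either $\mathbb P(|Y|<1)\ge1/8$, or $\mathbb P(Y=-1)\in[1/8,3/4]$. In the second case, isoperimetry gives $\mathbb P(-1<Y\le0)\ge c/(1+v(\theta))$. In both cases,
$$\mathcal E(\theta)\ge\frac{cN}{1+v(\theta)}+\frac{Lv(\theta)^{2/L}}{2\sigma^2}\ge c'N^{2/(L+2)}.$$
Averaging this bound with $\mathcal E\ge|\theta|^2/(2\sigma^2)$ shows that
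$$\int|\nabla\varphi|^2e^{-\mathcal E}\le O(1)\exp\{-c'N^{2/(L+2)}/2\}.$$
For $x\in\mathcal M_\pm$, there is a ball of radius $c/N$ about $\theta_x$ on which $\varphi=\pm1$ and $\mathcal E=O(1)$. So both $\int e^{-\mathcal E}$ and $\mathrm{Var}_\pi\varphi$ are at least $N^{-O(1)}$. This proves (i).

(ii) By Lemmas 2.1 and S3, it suffices to join each $\theta_x$ to $\theta_{x^*}$ with $\mathcal E\le N\bar f(x)+O(\log N)$. If $\bar f(x)\le s_0$, move $c_L$ to $x^*$ within $\{\bar f\le\bar f(x)\}$.

Otherwise use the gate with $v=C_1\log N$, where $C_1$ is large, and put $\iota=\Delta/v\le1/4$. The prior term is $O(\log N)$, and
$$h\le\bar f(x)+2\sqrt d\,\mathbb P(0<\zeta<\iota)-s_0\,\mathbb P(\zeta\ge\iota).$$
If $\cos^2\vartheta\le1/(32\log N)$, then $\sin\vartheta$ is at distance at least $1/4$ from $[0,\iota]$. Hence $\mathbb P(0<\zeta<\iota)\le1/N$.

For the remaining $\vartheta$, recall that the standard normal hazard rate at $u$ is at most $1+|u|$. So the hazard rate of $\zeta$ on $[0,\iota]$ is at most $3/\cos^2\vartheta\le96\log N$, and
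$$\mathbb P(0<\zeta<\iota)\le(e^{96\Delta/C_1}-1)\,\mathbb P(\zeta\ge\iota).$$
For large $C_1$, both cases give $h\le\bar f(x)+2\sqrt d/N$. ∎

### S1.5 Proof of Theorem 2.3

Write $\theta=(\xi,\omega)$, where $\xi\in\mathbb R^r$ consists of the first and last layers. Let $\gamma$ be the prior of $\omega$, and put $H_\omega(\xi)=Nh(\xi,\omega)+|\xi|^2/(2\sigma^2)$. Then $\pi\propto e^{-H_\omega(\xi)}d\xi\,\gamma(d\omega)$.

Let $\xi_x$ be the $\xi$-part of $\theta_x$. The value $H_\omega(\xi_x)$ does not depend on $\omega$. The proof of Lemma 2.1, without its final move, joins any $\xi$ to some $\xi_x$ with $H_\omega\le H_\omega(\xi)+1+d/2$.

*Step 1: enough interior weights support a gate.* Feed $u_1=se_1$, $s\ge0$, into the interior layers, where $e_1$ is the first coordinate vector. Let $u_\ell^0$ be the activations at $s=0$. Let $u_\ell^\infty$ be the activations at $s=1$ when the biases are deleted. A prime will denote removal of the first coordinate. Put $\rho=C_0\sqrt p$, with $C_0=C_0(L)$ large.

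For $2\le\ell\le L-1$, write the first row of $W_\ell$ as $(\beta,\beta')$, and the first entry of $c_\ell$ as $c$. Require
$$\beta\ge2\sigma,\qquad c\le-\sigma,\qquad\beta'\cdot(u_{\ell-1}^0)'\le0,\qquad|\beta'\cdot(u_{\ell-1}^\infty)'|\le\sigma\rho^{-L}|(u_{\ell-1}^\infty)'|,$$
except that at $\ell=L-1$ these conditions are imposed on $(-\beta,-\beta',-c)$. By the symmetry $\beta'\mapsto-\beta'$, each layer's event has probability at least $\rho^{-L}/C$ given the earlier layers.

Let $\Omega_0$ be the intersection of these events with $\{|\omega|\le\sigma\rho\}$. The last event fails with probability at most $e^{-(C_0-1)^2p/2}$. Hence $\gamma(\Omega_0)\ge1/\mathsf P$ for large $C_0$.

On $\Omega_0$ we have $|u_{\ell-1}^\infty|\le(\sigma\rho)^{\ell-2}$, so $|\beta'\cdot(u_{\ell-1}^\infty)'|\le\sigma^{\ell-1}$. By induction, for $\ell\le L-2$, the first coordinate of $u_\ell^0$ is zero and that of $u_\ell^\infty$ is at least $\sigma^{\ell-1}$.

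Let $y(s)$ be the preactivation of the first unit of layer $L-1$. The reversed conditions give $y(0)\ge\sigma$. They also show that its bias-free counterpart is at most $-s\sigma^{L-2}$. The biases change it by at most $L(\sigma\rho)^{L-2}$. So $y(s)\le0$ for all $s\ge s_1:=L\rho^{L-2}$.

Now choose $\xi$ so that
$$u_1=(4Ns_1\zeta)_+e_1,\qquad G=\Pi\big\{x^*+(x-x^*)\,y(4Ns_1\zeta_+)_+/y(0)\big\}.$$
The output is $x$ for $\zeta\le0$, and $x^*$ for $\zeta\ge1/(4N)$. The intermediate range has probability at most $1/N$. Since $\sigma\ge Np^{L/2}$, we have $|\xi|^2\le C\sigma^2+5d$. Rotate $\vartheta$, and join the two ends to $\xi_x$ and $\xi_{x^*}$ as above. For $\omega\in\Omega_0$, we have thus joined $\xi_x$ to $\xi_{x^*}$ with
$$H_\omega\le N\bar f(x)+Cd.\tag{S4}$$

*Step 2: comparison of collapsed generators.* Let $\Omega=\{|\omega|\le\max(R,\sigma\rho)\}$. As in Lemma S3, choose one grid in $\mathbb R^r$ that serves for all $\omega\in\Omega$, all paths starting from $|\xi|\le R$, and all paths in (S4). It has at most $(N\sigma p)^{Cr}$ relevant cubes. Write $\lesssim$ for inequality up to a factor $(N\sigma p)^{Cr}$, and let
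$$\mathcal D=\iint|\nabla\varphi|^2e^{-H_\omega}d\xi\,d\gamma.$$

Call $Q'$ *terminal* if it contains some $\xi_x$. Let $E(Q')$ be the least value of $N\bar f(x)$ among such $x$. On $Q'$ we have $H_\omega\le E(Q')+d/2+1$ for every $\omega\in\Omega$. Let $\varphi_{Q'}(\omega)$ be the average over $\xi\in Q'$, and let $\bar\varphi_{Q'}$ be its mean under $\gamma(\cdot\mid\Omega)$.

The Gaussian measure $\gamma$ conditioned on a convex set has Poincaré constant at most $\sigma^2$ (Brascamp and Lieb, 1976). Hence
$$|Q'|\int_\Omega(\varphi_{Q'}-\bar\varphi_{Q'})^2d\gamma\le\sigma^2\int_\Omega\int_{Q'}|\nabla_\omega\varphi|^2d\xi\,d\gamma\lesssim e^{E(Q')}\mathcal D.\tag{S5}$$
Fix $Q^*\ni\xi_{x^*}$, so that $E(Q^*)=0$. By (S4) and Lemma S2,
$$|Q'|\int_{\Omega_0}(\varphi_{Q'}-\varphi_{Q^*})^2d\gamma\lesssim e^{E(Q')}\mathcal D.$$
Combine this with (S5) for $Q'$ and $Q^*$, and with $\gamma(\Omega_0)\ge1/\mathsf P$. We get $|Q'|(\bar\varphi_{Q'}-\bar\varphi_{Q^*})^2\lesssim e^{E(Q')}\mathcal D$. Another use of (S5) gives
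$$e^{-E(Q')}|Q'|\int_\Omega(\varphi_{Q'}-\bar\varphi_{Q^*})^2d\gamma\lesssim\mathcal D.\tag{S6}$$

*Step 3: all other generators.* Let $\omega\in\Omega$, and let $Q$ contain a point $\xi$ with $|\xi|\le R$. The collapsing path from $\xi$ ends in a terminal cube $Q'$ with $E(Q')\le H_\omega(\xi)+1+d/2$. Lemma S2 then gives
$$\int_Q(\varphi-\bar\varphi_{Q^*})^2e^{-H_\omega}d\xi\lesssim\int|\nabla_\xi\varphi|^2e^{-H_\omega}d\xi+\sum_{Q'\text{ terminal}}e^{-E(Q')}|Q'|(\varphi_{Q'}(\omega)-\bar\varphi_{Q^*})^2.$$
Sum over $Q$, integrate over $\Omega$, and use (S6) and Lemma S1. ∎

### S1.6 A Discretization Lemma

ReLU gradients are discontinuous, so we need an estimate for measurable drifts. For a signed measure $\nu$, let $\|\nu\|=\sup_{|u|\le1}\nu(u)$.

**Lemma S4.** *Let $b:\mathbb R^p\to\mathbb R^p$ be measurable with $|b|\le M$, and let $dX_t=b(X_t)dt+\sqrt2\,dZ_t$. Let $\theta_{j+1}=\theta_j+\epsilon\hat b_j+\sqrt{2\epsilon}\,y_j$ be adapted to $(\mathcal F_j)$, with $\theta_0=X_0$ fixed. Suppose that for $j<n$ the vector $y_j$ is standard Gaussian and independent of $(\mathcal F_j,\hat b_j)$, and that*
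$$\mathbb E[|\hat b_j|^2\mid\mathcal F_j]\le M^2,\qquad\big|\mathbb E[\hat b_j\mid\mathcal F_j]-b(\theta_j)\big|\le\varrho M.$$
*Then, with $C$ absolute,*
$$\|\mathrm{law}(\theta_n)-\mathrm{law}(X_{n\epsilon})\|\le C(1+M^2n\epsilon)(\varrho+pM\sqrt\epsilon).$$

*Proof.* By scaling, take $M=1$. We may assume $\epsilon\le1/32$, since otherwise the claim is trivial. Let $P_t$ be the heat semigroup of variance $2t$. For $|u|\le1$,
$$|\nabla P_tu|\le t^{-1/2},\qquad\|\nabla^2P_tu\|\le t^{-1},\qquad|\partial_tP_tu|\le p/t,\qquad|\partial_t\nabla P_tu|\le3pt^{-3/2}.$$
Let $\nu_t$ and $\mu_j$ be the laws of $X_t$ and $\theta_j$. Itô's formula gives
$$\nu_t(u)=P_tu(\theta_0)+\int_0^t\nu_s(b\cdot\nabla P_{t-s}u)\,ds.\tag{S7}$$
Shifting the time in $\nabla P_su$ by at most $\epsilon$ changes it by at most $\min(2s^{-1/2},3p\epsilon s^{-3/2})$. This bound has integral at most $10p\sqrt\epsilon$ over $s>0$. So (S7) implies, for $0<s\le1$ and $s\le s'\le s+\epsilon$,
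$$\|\nu_{s'}-\nu_s\|\le\min(2,p\epsilon/s)+Cp\sqrt\epsilon\le Cp\sqrt{\epsilon/s}.$$

Let $t=m\epsilon\le1/16$, with $m\le n$. Use the two time-shift bounds just obtained, together with $\sum_{j=1}^{m-1}\{j(m-j)\}^{-1/2}\le\pi$. They show that the integral in (S7) is within $Cp\sqrt\epsilon$ of
$$\epsilon\sum_{j<m}\nu_{j\epsilon}(b\cdot\nabla P_{t-j\epsilon}u).$$
For the discrete process, telescoping gives
$$\mu_m(u)-P_tu(\theta_0)=\sum_{j<m}\mathbb E\big[P_{t-j\epsilon}u(\theta_j+\epsilon\hat b_j)-P_{t-j\epsilon}u(\theta_j)\big].$$
Note that $\epsilon\sum_{j<m}(t-j\epsilon)^{-1/2}\le2\sqrt t\le1/2$. By Taylor's theorem, the right side is therefore within $\varrho+\sqrt\epsilon$ of $\epsilon\sum_{j<m}\mu_j(b\cdot\nabla P_{t-j\epsilon}u)$.

Let $e^*$ be the maximum of $\|\mu_m-\nu_{m\epsilon}\|$ over these $m$. Subtracting the two expansions gives $e^*\le e^*/2+\varrho+Cp\sqrt\epsilon$. This proves the claim for $n\epsilon\le1/16$.

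In general, divide the $n$ steps into at most $1+32n\epsilon$ blocks of duration at most $1/16$. Let $\mathsf Q_t$ be the semigroup of $X$. Telescope $\mathbb E\,\mathsf Q_{(n-j)\epsilon}u(\theta_j)$ over the endpoints of the blocks, and apply the short-time bound conditionally in each block. ∎

### S1.7 Proof of Theorem 3.1

We take $A_0$ large whenever needed. Since $|H_t|\le2$ while $|w_t|\le1$, induction gives
$$|w_t|\le1,\qquad|w_t-w_s|\le|t-s|/T.$$
Write $f_w=\phi_3(D_w)=\psi(g_w)$. On $[-1,1]$ we have $1/4\le\psi'\le1$ and $|\psi''|\le1/4$. Hence $f_w$ is $\Lambda$-Lipschitz, $\bar f_w\le2|w|$, and
$$|f_w-f_{w'}|\le|w-w'|,\qquad|\nabla f_w-\nabla f_{w'}|\le2\Lambda|w-w'|.$$

Let $b_w(\theta)$ be the mean of $\hat b_t$ when $(\theta_t,w_t)=(\theta,w)$. Every unit has its own bias, so for each $z$ the kinks occupy a null set of parameters. Thus $b_w=\nabla\log\pi_{f_w}$ almost everywhere.

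Put $M=A^{6L}$. By (S1), on $\{|\theta|\le A^6\}$:

- the conditional second moment of $\hat b_t$ is at most $M^2$;
- $|\hat b_t|\le M$ if $|z_t|\le A$;
- $|b_w-b_{w'}|\le M|w-w'|$.

*Step 1: confinement.* Let $\mathcal V(\theta)=\theta\cdot V(\theta)$. Then $|\theta|^2\le\mathcal V\le L|\theta|^2$ and $\nabla\mathcal V=2V$. By (S2), $V\cdot\hat b_t\le LA-|\theta_t|^2/\sigma^2$. If $|\theta_t|\le A^3$ and $|z_t|,|y_t|\le A$, then
$$\mathcal V(\theta_{t+1})\le\mathcal V(\theta_t)+\epsilon\big(8LA^2-2|\theta_t|^2/\sigma^2\big)+2\sqrt{2\epsilon}\,V(\theta_t)\cdot y_t.$$

Put $\lambda=1/(4L^2\sigma^2)$. Let $U_t$ be $e^{\lambda\mathcal V(\theta_t)}$, stopped when $|\theta_t|>A^3$ and set to zero once some $|z_j|$ or $|y_j|$ with $j<t$ exceeds $A$. Before stopping, Gaussian integration gives
$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le U_t\exp\{\lambda\epsilon(8LA^2-|\theta_t|^2/\sigma^2)\}\le U_t+e^{3A^2}.$$
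For the last inequality, distinguish whether or not $|\theta_t|^2\ge8LA^2\sigma^2$. Since $U_0\le e^{A^2}$ and $\sigma\le A$, we obtain
$$\mathbb P\Big(\max_{t\le T}|\theta_t|>A^3\Big)\le(T+1)e^{3A^2-A^4/(4L^2)}+2Te^{-A^2/8}\le1/A.\tag{S8}$$

From now on, replace $\hat b_t$ by $\hat b_t1\{|\theta_t|\le A^6\}$. The bound (S8) still holds. The two algorithms agree with probability at least $1-1/A$, and the quantities in the theorem are bounded. So it suffices to treat the truncated algorithm.

*Step 2: the diffusion with a frozen discriminator.* Fix $|w|\le1$ and $|\theta|\le A^3$, and let $\pi=\pi_{f_w}$. Let $X$ and $\tilde X$ start at $\theta$, with noise $\sqrt2\,dZ_t$ and drifts $b_w$ and $b_w1\{|\cdot|\le A^6\}$, respectively.

The generator of $X$ applied to $\mathcal V$ is at most $4LA$. So $X$ does not explode, and it leaves the ball of radius $A^6$ before time $A^8$ with probability at most $5LA^{-3}\le1/A$. Until that exit, $X$ and $\tilde X$ have the same law.

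Let $t_1=(AM)^{-2}$ and $\nu=\mathcal N(\theta,2t_1I)$. By (S7), $\|\mathrm{law}(\tilde X_{t_1})-\nu\|\le2/A$. Since $\pi\ge e^{-2N}q$,
$$\int\Big(\frac{d\nu}{d\pi}\Big)^2d\pi\le e^{2N}\Big(\frac{\sigma^2}{2t_1}\Big)^{p/2}\int e^{|\theta'|^2/2}\,\nu(d\theta')\le e^{2A^6}.$$
Also $\tau(f_w)\le A$. So the diffusion $X$ started from $\nu$ is within $e^{A^6-A^7/2}$ of $\pi$ after time $A^8-t_1$. Altogether,
$$\|\mathrm{law}(\tilde X_{A^8})-\pi\|\le C/A.\tag{S9}$$

*Step 3: the generator is nearly a best response.* Let $h$ be defined from $f_w$. Nonnegativity of $\mathrm{KL}(\pi\,\|\,q)$ gives
$$N\int h\,d\pi\le-\log\int e^{-Nh}dq.$$
Consider the event that the hidden parameters have norm at most $2\sigma\sqrt p$, and the last layer is within $(\Lambda N\sigma p)^{-C}$ of $(0,x^*)$, where $x^*$ maximizes $f_w$. On this event $h\le1/N$, and its prior probability is at least $(\Lambda N\sigma p)^{-Cr}$. Thus
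$$\int h\,d\pi\le\delta:=Cr\log(\Lambda N\sigma p)/N.\tag{S10}$$

Put $n=A^8/\epsilon=A^{50L+8}$. For $t+1\ge n$, condition on the past at time $s=t+1-n$. Apply Lemma S4 with the truncated drift for $w_s$, and with $\varrho=n/T$. Its bound is at most
$$CA^{12L+8}\big(A^{8-25L}+A^{1-19L}\big)\le1/A.$$
By (S9), on $\{|\theta_s|\le A^3\}$ the conditional law of $\theta_{t+1}$ is therefore within $C/A$ of $\pi_{f_{w_s}}$. Also $|\bar f_{w_t}-\bar f_{w_s}|\le2n/T\le1/A$. Together with (S8) and (S10), this gives, after enlarging the constant in $\delta$,
$$\mathbb E\,\bar f_{w_t}(\tilde x_t)\le\delta.\tag{S11}$$
For $t+1<n$, the same bound follows from $\bar f_{w_t}\le2|w_t|\le2n/T$.

*Step 4: the discriminator.* Assumption 1 gives
$$H_t=\tfrac12\{\Psi(x_{i_t})-\Psi(\tilde x_t)\}+R_t,\qquad|R_t|\le\tfrac32|w_t|,\qquad|g_w-w\cdot\Psi|\le\tfrac12|w|^2.$$
Since $\psi'\ge1/4$,
$$w_t\cdot H_t\le\tfrac12\{\max g_{w_t}-g_{w_t}(\tilde x_t)\}+2|w_t|^2\le2\bar f_{w_t}(\tilde x_t)+2|w_t|^2.$$
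By (S11),
$$\mathbb E|w_{t+1}|^2\le(1+4\eta)\,\mathbb E|w_t|^2+4\eta\delta+4\eta^2.$$
As $\eta T=1/2$, it follows that $\max_{t\le T}\mathbb E|w_t|^2\le e^2(\delta+\eta)$.

Summing the updates gives
$$\frac1T\sum_{t<T}\{\Psi(x_{i_t})-\Psi(\tilde x_t)\}=4w_T-\frac2T\sum_{t<T}R_t.$$
The right side has mean square at most $C\delta$. The left side differs from $N^{-1}\sum_i\Psi(x_i)-\mathbb E_{\bar p_T}\Psi$ by an average of martingale differences, with mean square at most $2/T$. Finally, $N^{-1}\sum_i\Psi(x_i)$ estimates $\mathbb E_{p_{data}}\Psi$ with mean squared error at most $1/N$. ∎

### S1.8 Proof of Corollary 3.2

Parts (i) and (ii) follow from Theorems 2.1 and 2.3, with $\Lambda N$ in place of $N$.

For the last claim, let $J=\lceil(N/\log^2N)^{1/d}\rceil$. Let $j$ range over the nonzero points of $\mathbb Z^d$ with $|j|_\infty\le J$, and put $S_J=\sum_j|j|^{-d}=O(\log N)$. Take $g_w=w\cdot\Psi$, where
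$$\Psi(x)=S_J^{-1/2}\Big(|j|^{-d/2}\cos\frac{\pi j\cdot x}2,\ |j|^{-d/2}\sin\frac{\pi j\cdot x}2\Big)_j.$$
Assumption 1 holds with $\Lambda=O(J)$. So $T=N^{O(1)}$, and $\mathbb E\,\mathrm{MMD}(\bar p_T,p_{data})=O(\sqrt{\log N/N})$.

Extend a 1-Lipschitz function $u$ on $\mathcal X$ by reflection to a 4-periodic, 1-Lipschitz function. Convolution with a product Jackson kernel gives a 1-Lipschitz trigonometric polynomial $u_J$, of degree at most $J$ in each variable, with $\|u-u_J\|_\infty=O(1/J)$. By Parseval's identity, $\sum_j|j|^2|\hat u_J(j)|^2=O(1)$. Hence $\sum_j|j|^d|\hat u_J(j)|^2=O(J^{d-2})$.

Cauchy–Schwarz and Kantorovich duality now give
$$\mathcal W_1(\bar p_T,p_{data})\le O(1/J)+O\big(S_J^{1/2}J^{d/2-1}\big)\,\mathrm{MMD}(\bar p_T,p_{data}).$$
By the choice of $J$, both terms have expectation $O(1/J)$. ∎
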